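# Convergence to stationary fronts and the cost of nondominance in smooth multi-objective optimization with convex constraints

Claude

*Autonomous unpublished manuscript*

**2020 MSC:** 90C29, 90C30, 90C60

**Keywords:** Multi-objective optimization; Augmented Lagrangian method; Pareto front approximation; Global convergence; Oracle complexity

## Abstract

We study problems with $m\ge2$ smooth, possibly nonconvex objectives, bounded level sets, smooth convex constraints and a known feasible point. Cocchi, Lapucci and Mansueto proved that the limit points of their set-based augmented Lagrangian method are feasible and Pareto-stationary. We modify the method so that, under the same assumptions, each limit set also contains a stationary point of every reference-point Tchebycheff problem, and none of its points strictly dominates another.

With Lipschitz derivatives and reference points in a box of radius $R$, these properties are attained in $O(\varepsilon^{-m}\delta^{-1})$ evaluations. Here $\varepsilon$ is the tolerance on stationarity and constraint violation, and $\delta\in[\varepsilon,R]$ is the tolerance on dominance. No constraint qualification is needed. In high dimension, we prove a matching lower bound for deterministic and randomized first-order methods that return evaluated points. Requiring nondominance to accuracy $\varepsilon$ thus raises the optimal cost from $\Theta(\varepsilon^{-m})$ to $\Theta(\varepsilon^{-m-1})$.

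## 1. Introduction

When a design or planning problem has several conflicting goals, the decision maker usually wants to see the available trade-offs before choosing one. A solver should therefore return a list of solutions that are individually efficient, do not dominate each other, and leave no trade-off out.

Such lists are traditionally built by scalarization (Wierzbicki, 1980; Pascoletti and Serafini, 1984) or by evolutionary heuristics (Deb et al., 2002). On nonconvex problems, local solutions of different scalarized problems may dominate each other, while heuristics give no stationarity certificate. Descent methods, first developed for a single point (Fliege and Svaiter, 2000), have consequently been extended to lists.

For nonlinear constraints, two such extensions are the SQP method of Fliege and Vaz (2016) and the FRONT-ALAMO method of Cocchi et al. (2021). The main result on the latter (Propositions 4.4 and 4.5 of that paper) states that every limit point of a sequence drawn from its lists is feasible and Pareto-stationary.

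Later work has added convergence results for whole lists, together with complexity bounds. Lapucci et al. (2026) show that unconstrained Front Descent makes all points of its list $\varepsilon$-stationary within $O(\varepsilon^{-2m})$ iterations. Mansueto (2026) studies a nonmonotone version with bound constraints. Related bounds are known for derivative-free methods (Custódio et al., 2021; Liuzzi and Lucidi, 2025) and high-order methods (Cristofari et al., 2025). These stationarity criteria do not detect missing trade-offs: a single stationary point satisfies them. Bergou et al. (2020) bound the cost of the entire front, but for strongly convex objectives. The nonconvex lower bound $\Omega(\varepsilon^{-2})$ of Sampaio (2025) concerns one point.

We contribute a variant of FRONT-ALAMO with a stronger convergence theorem and optimal evaluation complexity. It keeps a common penalty parameter and common multipliers, and differs in three respects:

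i) search directions are associated with reference points and satisfy the linearized constraints;

ii) the penalty term is capped at the current tolerance;

iii) reference points are processed in blocks, and a block is revisited only when one of its solutions has been overtaken.

Under the problem assumptions of Cocchi et al. (2021), Theorem 4.5 recovers their conclusions and shows that every limit set is a *stationary front* (Definition 2.2). The original method lacks this property even on a convex quadratic problem (Remark 4.1).

Now suppose that the derivatives are $L$-Lipschitz, and that $R$ bounds both the reference points and the possible common decrease of the objectives. For small $\varepsilon$ and $\varepsilon\le\delta\le R$, Theorems 5.1 and 5.4 show that the dimension-free cost of an approximate stationary front is

$$
\Theta\left(\frac L\varepsilon\left(\frac R\varepsilon\right)^{m-1}\frac R\delta\right),
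$$

with constants depending only on $m$. We know of no earlier matching bounds that quantify the cost of nondominance.

Several tools are borrowed. The stationarity measure is the one used for composite problems by Cartis et al. (2011). Relaxed dominance appears in Laumanns et al. (2002), and warm starts along a grid in Bergou et al. (2020). Our step and cap are related to the velocity constraints of Muehlebach and Jordan (2022) and the funnel of Gould and Toint (2010). The lower bound uses chains of hidden coordinates and random rotations, following Woodworth and Srebro (2016) and Carmon et al. (2020). Its new ingredient is a stack of false fronts, each with one hidden hole.

Section 2 collects the definitions and Section 3 presents the method. Convergence is treated in Section 4 and complexity in Section 5. Section 6 concludes.

## 2. Preliminaries

The problem of interest is

$$
\min_{x\in\mathbb R^n}\ F(x)=(f_1(x),\dots,f_m(x))^T\quad\text{s.t.}\quad g(x)\le0. \tag{1}
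$$

Here $m\ge2$, the maps $F$ and $g:\mathbb R^n\to\mathbb R^p$ are continuously differentiable, and each $g_i$ is convex. The feasible set is $\Omega$. A point $x^0\in\Omega$ is given, and we normalize the objectives so that $F(x^0)=0$.

We write $e$ for the vector of ones, $w_+$ for the positive part, $\|\cdot\|$ for the Euclidean norm, and $J_F,J_g$ for the Jacobians. Vector inequalities are componentwise, and $u\lneqq v$ means $u\le v$ and $u\ne v$. A point $y$ *dominates* $x$ w.r.t. $F$ if $F(y)\lneqq F(x)$.

**Definition 2.1.** A point $x\in\Omega$ is *Pareto optimal* if no feasible point dominates it. It is *Pareto-stationary* if $\max_j\nabla f_j(x)^T(y-x)\ge0$ for all $y\in\Omega$.

For a reference point $z\in\mathbb R^m$, the Tchebycheff function and its first-order model are

$$
\phi_z(x)=\max_j\{f_j(x)-z_j\},\qquad \ell_z(x,d)=\max_j\{f_j(x)-z_j+\nabla f_j(x)^Td\}.
$$

With $\sup\emptyset=-\infty$, define

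$$
\chi_z(x)=\sup\{\phi_z(x)-\ell_z(x,d):\ \|d\|\le1,\ x+d\in\Omega\},\qquad \chi(x)=\chi_{F(x)}(x).
$$

A feasible $x$ is stationary for $\min_\Omega\phi_z$ exactly when $\chi_z(x)=0$. It is Pareto-stationary exactly when $\chi(x)=0$.

We have $\ell_z(x,d)\le\phi_z(x)+\max_j\nabla f_j(x)^Td$, and both $\phi_z$ and $\ell_z$ are 1-Lipschitz in $z$ for $\|\cdot\|_\infty$. Hence

$$
\chi(x)\le\chi_z(x)\le\chi_{z'}(x)+2\|z-z'\|_\infty. \tag{2}
$$

Adding a multiple of $e$ to $z$ does not change $\chi_z$, so we may restrict attention to $z_m=0$. We put $Z(R)=\{z:\ z_m=0,\ \|z\|_\infty\le R\}$.

**Definition 2.2.** Let $\varepsilon\ge0$ and $\delta\in[0,\infty]$. A set $X\subseteq\mathbb R^n$ is an *$(\varepsilon,\delta)$-stationary front on* $Z\subseteq\mathbb R^m$ if

(a) $\|g(x)_+\|\le\varepsilon$ and $\chi(x)\le\varepsilon$ for every $x\in X$;

(b) no $x,y\in X$ satisfy $F(y)+\delta e<F(x)$;

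(c) for every $z\in Z$ there is $x\in X$ with $\chi_z(x)\le\varepsilon$.

Condition (b) is void when $\delta=\infty$. When $\varepsilon=\delta=0$ and $Z=\mathbb R^m$, we call $X$ a *stationary front*.

Condition (c) is a first-order form of the requirement that no trade-off be missing. If $F$ has bounded level sets, the Pareto set is a stationary front: among the minimizers of $\phi_z$ on $\Omega$, one that minimizes $\sum_jf_j$ is Pareto optimal.

Conversely, for convex objectives a stationary front attains every Pareto optimal value $z$. Indeed, its stationary point $x$ for that $z$ minimizes $\phi_z$ on $\Omega$. Thus $F(x)\le z$, which forces $F(x)=z$.

**Definition 2.3** (Cocchi and Lapucci, 2020). For $\tau>0$ and $\mu\in\mathbb R^p_+$, the *multi-objective augmented Lagrangian* is

$$
\mathcal L_\tau(x,\mu)=F(x)+\frac\tau2\big\|(g(x)+\mu/\tau)_+\big\|^2e.
$$

## 3. The algorithm

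We call the method SWEEP-ALAMO. Iteration $k$ uses tolerances $\varepsilon_k>0$ and $\delta_k\ge0$, and multipliers $\mu^k\in[0,\bar\mu]^p$. Set

$$
\kappa=4\max\{1,p\bar\mu^2\},\qquad \tau_k=\kappa/\varepsilon_k,\qquad \pi_k(w)=\frac{\tau_k}2\big\|(w+\mu^k/\tau_k)_+\big\|^2.
$$

The penalty term is $P_k=\pi_k\circ g$, and the current augmented Lagrangian is $\mathcal L_k=F+P_ke$. Its Tchebycheff function is $\Phi_z=\phi_z+P_k$, where we suppress the index $k$.

The function $\pi_k$ is convex and nondecreasing, and

$$
\frac{\tau_k}2\|w_+\|^2\le\pi_k(w)\le\tau_k\|w\|^2+\frac{\varepsilon_k}4. \tag{3}
$$

In particular, $P_k\le\varepsilon_k/4$ on $\Omega$, and $P_k(x)\le\varepsilon_k$ implies $\|g(x)_+\|\le\varepsilon_k$.

Directions are obtained from the convex subproblem

$$
\hat\chi_z(x)=\sup\{\phi_z(x)-\ell_z(x,d):\ \|d\|\le1,\ g(x)+J_g(x)d\le0\}. \tag{4}
$$

By convexity of $g$, any $d$ with $x+d\in\Omega$ satisfies the linearized constraints. Therefore

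$$
\chi_z(x)\le\hat\chi_z(x). \tag{5}
$$

Iteration $k$ also uses a finite nonempty set $Z_k$ of reference points, partitioned into ordered *blocks*. It maintains a list $X_{\rm tmp}$ and assigns a solution $x_z$ to each $z\in Z_k$. We call $z$ *outdated* if $x_z$ is unassigned, or if some $y\in X_{\rm tmp}$ satisfies

$$
\Phi_z(y)+\delta_k<\Phi_z(x_z)\qquad\text{or}\qquad\mathcal L_k(y)+\delta_ke\lneqq\mathcal L_k(x_z).
$$

In Algorithm 1, ND removes from a finite set the points dominated within it w.r.t. $\mathcal L_k$.

**Algorithm 1: SWEEP-ALAMO.**

```
Input: a finite set X^0 ⊂ Ω containing x^0;  μ̄ ≥ 0;  μ^0 ∈ [0, μ̄]^p;
       sequences {ε_k}, {δ_k}, {Z_k}

 1  for k = 0, 1, ... do
 2      X_tmp = ND({x ∈ X^0 ∪ X^k : P_k(x) ≤ ε_k});  α = 1;  unassign all x_z
 3      while some block contains an outdated reference point do
 4          for each z of that block, in order, do
 5              choose x minimizing Φ_z over X_tmp
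 6              while the value of subproblem (4) exceeds ε_k do
 7                  y = x + αd, where d solves (4)
 8                  if P_k(y) ≤ ε_k and Φ_z(y) ≤ Φ_z(x) − αε_k/4 then
 9                      x = y;  X_tmp = ND(X_tmp ∪ {y});  α = min{1, 2α}
10                  else α = α/2
11              x_z = x
12      X^{k+1} = {x_z : z ∈ Z_k}
13      for each i, obtain μ_i^{k+1} by projecting
            μ_i^k + τ_k max{g_i(x) : x ∈ X^{k+1}} onto [0, μ̄]
```

One execution of lines 4–11 is a *sweep*. Apart from the initial points, functions and derivatives are evaluated only at the trial points of line 7.

**Remark 3.1.** Line 13 is the multiplier update of Cocchi et al. (2021). Our proofs use only the fact that $\mu^k\in[0,\bar\mu]^p$. The simplest version of the method has one-point blocks and $\delta_k=0$. Larger blocks save evaluations when some dominance can be tolerated.

## 4. Convergence analysis

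We first check that every iteration terminates. We then describe its output and pass to the limit. The only further hypothesis is the one made by Cocchi et al. (2021), and it is in force from now on.

**Assumption 4.1.** For each $z\in\mathbb R^m$, the set $\{x\in\mathbb R^n:F(x)\le z\}$ is bounded.

Thus each $\phi_z$ has compact sublevel sets and is bounded below.

**Lemma 4.1.** *Let $P_k(x)\le\varepsilon_k$ and $\hat\chi_z(x)>\varepsilon_k$, let $d$ solve (4), and let $\alpha\in(0,1]$. Put $y=x+\alpha d$ and write*

$$
F(y)=F(x)+\alpha J_F(x)d+\alpha r_F,\qquad g(y)=g(x)+\alpha J_g(x)d+\alpha r_g.
$$

*If $\|r_F\|_\infty$ and $\|r_g\|$ are at most $\varepsilon_k/(2\sqrt\kappa)$, then $y$ passes the test at line 8.*

*Proof.* The constraints of (4) give $g(y)\le(1-\alpha)g(x)+\alpha r_g$. By (3), $\pi_k(r_g)\le\varepsilon_k/2$. Since $\pi_k$ is nondecreasing and convex,

$$
P_k(y)\le(1-\alpha)P_k(x)+\alpha\varepsilon_k/2\le\varepsilon_k.
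$$

Since $\ell_z(x,\cdot)$ is convex and $\sqrt\kappa\ge2$,

$$
\phi_z(y)\le\ell_z(x,\alpha d)+\alpha\varepsilon_k/4\le\phi_z(x)-3\alpha\varepsilon_k/4. \tag{6}
$$

Adding $P_k(y)\le P_k(x)+\alpha\varepsilon_k/2$ to (6) gives the required decrease of $\Phi_z$. □

During an iteration, let

$$
h(z)=\min_{x\in X_{\rm tmp}}\Phi_z(x).
$$

This function is 1-Lipschitz for $\|\cdot\|_\infty$. Removing dominated points does not change it, so it never increases during the iteration. Throughout lines 6–11 we have $\Phi_z(x)=h(z)$. Moreover,

$$
\inf\phi_z\le h(z)\le\phi_z(x^0)+\varepsilon_k. \tag{7}
$$

**Proposition 4.2.** *Each iteration of Algorithm 1 terminates.*

*Proof.* By (7), every point $x$ at line 6 lies in the compact set

$$
\bigcup_{z\in Z_k}\{x:\phi_z(x)\le\phi_z(x^0)+\varepsilon_k\}.
$$

The Jacobians are uniformly continuous on its closed unit neighborhood. By Lemma 4.1, there is $\bar\alpha_k\in(0,1]$ such that every trial with $\alpha\le\bar\alpha_k$ is accepted. Hence $\alpha\ge\bar\alpha_k/2$ throughout the iteration.

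An accepted trial lowers $h(z)$ by at least $\bar\alpha_k\varepsilon_k/8$ for the current $z$. By (7), the number $a_k$ of accepted trials is finite. The updates of $\alpha$ then bound the total number of trials by

$$
2a_k+\log_2(2/\bar\alpha_k). \tag{8}
$$

A sweep with no accepted trial leaves $X_{\rm tmp}$ unchanged and leaves no outdated point in its block. The number of consecutive sweeps of this kind is therefore at most the number of blocks. □

**Proposition 4.3.** *At the end of iteration $k$, the following hold for every $z\in Z_k$.*

(a) *$\|g(x_z)_+\|\le\varepsilon_k$ and $\chi(x_z)\le\chi_z(x_z)\le\varepsilon_k$.*

(b) *$\phi_z(x_z)\le\phi_z(y)+\varepsilon_k+\delta_k$ for all $y\in X^0\cup X^{k+1}$. In particular, no such $y$ satisfies $F(y)+(\varepsilon_k+\delta_k)e<F(x_z)$.*

(c) *If $\delta_k=0$, no point of $X^{k+1}$ dominates $x_z$ w.r.t. $\mathcal L_k$.*

*Proof.* Every point admitted to the list has $P_k\le\varepsilon_k$. Statement (a) follows from (2), (3), (5) and line 6.

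For each $y\in X^0\cup X^{k+1}$, the final $X_{\rm tmp}$ contains a point $y'$ with $\mathcal L_k(y')\le\mathcal L_k(y)$. Since $z$ is not outdated,

$$
\phi_z(x_z)\le\Phi_z(x_z)\le\Phi_z(y')+\delta_k\le\phi_z(y)+\varepsilon_k+\delta_k.
$$

This is (b). If $\delta_k=0$ and $y$ dominated $x_z$ w.r.t. $\mathcal L_k$, so would $y'$, and $z$ would be outdated. This proves (c). □

**Lemma 4.4.** *If $x^k\to\bar x\in\Omega$, $z^k\to z$ and $\limsup_k\chi_{z^k}(x^k)\le0$, then $\chi_z(\bar x)=0$.*

*Proof.* Let $y\in\Omega$ with $\|y-\bar x\|<1$. For large $k$,

$$
\phi_{z^k}(x^k)-\ell_{z^k}(x^k,y-x^k)\le\chi_{z^k}(x^k).
$$

Taking limits gives $\phi_z(\bar x)\le\ell_z(\bar x,y-\bar x)$. By continuity and convexity of $\Omega$, this extends to $\|y-\bar x\|=1$. Equality holds at $y=\bar x$. □

A *limit set* of $\{X^k\}$ is the Painlevé–Kuratowski limit $S$ of a subsequence. This means that, along the subsequence, each point of $S$ is the limit of points $x^k\in X^k$, and every limit point of such a selection belongs to $S$. Every sequence of subsets of $\mathbb R^n$ has a subsequence converging in this sense, possibly to the empty set (Rockafellar and Wets, 1998, Theorem 4.18).

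**Theorem 4.5.** *Let Assumption 4.1 hold, and let $\{X^k\}$ be generated by Algorithm 1 with $\varepsilon_k\to0$.*

(a) *Every limit point of a sequence $x^k\in X^k$ is feasible and Pareto-stationary for (1).*

(b) *Suppose also that $\delta_k\to0$ and that $\operatorname{dist}(z,Z_k)\to0$ whenever $z_m=0$. Then every limit set $S$ is a nonempty stationary front. Moreover, for every $z\in\mathbb R^m$ there is $\bar x\in S$ such that*

$$
\chi_z(\bar x)=0\qquad\text{and}\qquad\phi_z(\bar x)=\min_{y\in S\cup X^0}\phi_z(y).
$$

*Proof.* (a) Feasibility follows from Proposition 4.3(a). For stationarity, apply Lemma 4.4 along a convergent subsequence, with $z^k=F(x^k)$.

(b) Work along a subsequence on which $X^{k+1}\to S$. Condition (a) of Definition 2.2 has just been proved.

Suppose that $x,y\in S$ satisfy $F(y)<F(x)$. Approximating both by points of $X^{k+1}$ contradicts Proposition 4.3(b) for large $k$. This proves condition (b).

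Now fix $z$, with $z_m=0$ without loss of generality. Choose $z^k\in Z_k$ converging to $z$, and let $w^k\in X^{k+1}$ be the solution assigned to $z^k$. For all $y\in X^0\cup X^{k+1}$,

$$
\phi_z(w^k)\le\phi_z(y)+\varepsilon_k+\delta_k+2\|z-z^k\|_\infty. \tag{9}
$$

Taking $y=x^0$ shows that $\{w^k\}$ is bounded. It therefore has a limit point $\bar x\in S$, and $\chi_z(\bar x)=0$ by Lemma 4.4. Finally, each $y\in S\cup X^0$ is a limit of points admissible in (9), so $\phi_z(\bar x)\le\phi_z(y)$. □

The condition on $Z_k$ holds, for instance, for grids of mesh $\varepsilon_k$ in $Z(k)$.

**Remark 4.1.** Statement (b) fails for FRONT-ALAMO. Take $F(x)=(x^2,(x-1)^2)^T$, $g(x)=x-2$, $X^0=\{0\}$ and $\mu^0=0$, with initial step 1 and Armijo constant at most $1/2$. The only partial descent step from 0 leads to 1, and the only one from 1 leads to 0. The multiplier stays zero, so $X^k=\{0,1\}$ for all $k\ge1$. Yet for $z=0$ we have $\chi_z(0)=\chi_z(1)=1$.

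**Remark 4.2.** Termination and feasibility of limit points did not use convexity of $g$. For arbitrary continuously differentiable constraints, a limit point $\bar x$ also satisfies the Fritz John condition: no $d$ has negative directional derivative for all objectives and all active constraints. Otherwise, a small multiple of $d$ would be feasible in (4) at all points near $\bar x$. This would bound $\hat\chi_z$ away from zero there, uniformly in $z$, contradicting line 6.

## 5. Complexity analysis

### 5.1. Setting

Let $\mathcal P_m(L,R)$ be the class of problems (1), with arbitrary $n$ and $p$, for which Assumption 4.1 holds and

- each $\nabla f_j$ is $L$-Lipschitz, and $J_g$ is $L$-Lipschitz in operator norm;
- $\max_jf_j(x)\ge-R$ on $\mathbb R^n$, with $F(x^0)=0$ as before.

An *evaluation* returns $F,g,J_F,J_g$ at one point. A *method* chooses each evaluation point as a measurable function of the earlier answers and a random seed, and returns a subset of the evaluated points. Other computations, including the solution of (4), are not counted.

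### 5.2. Upper bound

Given $0<\varepsilon\le\delta\le R$, choose

$$
X^0=\{x^0\},\qquad\varepsilon_k=2^{-k}R,\qquad b=\Big\lceil\frac\delta{4\varepsilon}\Big\rceil,\qquad\delta_k=4(b-1)\varepsilon_k,\qquad Z_k=Z(R)\cap\varepsilon_k\mathbb Z^m.
$$

The grid has $n_k=2^{k+1}+1\le3\cdot2^k$ points per side. Split it into $\lceil n_k/b\rceil^{m-1}$ rectangular blocks with at most $b$ points per side. Each block has $\|\cdot\|_\infty$-diameter at most $\delta_k/4$. Order each block in serpentine fashion, so that consecutive points are at distance $\varepsilon_k$.

**Theorem 5.1.** *Let $0<\varepsilon\le\min\{L,R\}$ and $\varepsilon\le\delta\le R$. On every problem in $\mathcal P_m(L,R)$, Algorithm 1 with the above parameters produces an $(\varepsilon,\delta)$-stationary front on $Z(R)$ within*

$$
C_m\sqrt\kappa\;\frac L\varepsilon\left(\frac R\varepsilon\right)^{m-1}\frac R\delta
$$

*evaluations, where $C_m$ depends only on $m$. If $\bar\mu\le p^{-1/2}$, then $\kappa=4$.*

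*Proof.* Let $k^*$ be the first index with $2\varepsilon_{k^*}\le\varepsilon$. Then $2^{k^*}<4R/\varepsilon$ and $\varepsilon_{k^*}+\delta_{k^*}\le\delta$. Each point of $Z(R)$ is within $\varepsilon_{k^*}/2$ of $Z_{k^*}$ in $\|\cdot\|_\infty$. By (2) and Proposition 4.3, $X^{k^*+1}$ is the required front.

Fix $k\le k^*$. By (7), $h(z)\in[-2R,2R]$ for all $z\in Z_k$. Let $D_k$ be the sum, over the accepted trials, of the decrease of the function $\Phi_z$ being minimized.

Consider one sweep of a block $z^1,\dots,z^s$. Let $h_0$ be the function $h$ at its start, and $h_i$ the function after $z^i$ has been processed. The sweep contributes to $D_k$ the amount

$$
\begin{aligned}
\sum_{i=1}^s\big(h_{i-1}(z^i)-h_i(z^i)\big)
&=h_0(z^1)-h_s(z^s)+\sum_{i=1}^{s-1}\big(h_i(z^{i+1})-h_i(z^i)\big)\\
&\le h_0(z^1)-h_s(z^1)+2(s-1)\varepsilon_k.
\end{aligned} \tag{10}
$$

Over all sweeps of this block, the differences $h_0(z^1)-h_s(z^1)$ sum to at most $4R$. If $b=1$, the last term of (10) is zero.

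If $b\ge2$, let $h$ and $h'$ be the functions at the starts of two successive sweeps of the block. Some $z$ in the block is outdated at the second start. Either test for being outdated gives

$$
h'(z)\le\Phi_z(x_z)-\delta_k\le h(z)-\delta_k.
$$

The bound on the diameter yields $h'(z^1)\le h(z^1)-\delta_k/2$. The block is therefore swept at most $1+8R/\delta_k\le1+2^{k+2}/b$ times.

In both cases, summing (10) gives

$$
\begin{aligned}
D_k&\le4R\lceil n_k/b\rceil^{m-1}+2\varepsilon_kn_k^{m-1}(1+2^{k+2}/b)\\
&\le10R\,n_k^{m-2}(1+2^{k+2}/b)\ \le\ 650\,n_k^{m-2}R^2/\delta.
\end{aligned}
$$

Here we used $\varepsilon_kn_k\le3R$, $\lceil n_k/b\rceil\le\min\{n_k,1+2^{k+2}/b\}$ and $2^{k+2}/b\le64R/\delta$.

The remainders in Lemma 4.1 have norm at most $L\alpha/2$. We can thus take $\bar\alpha_k=\min\{1,\varepsilon_k/(\sqrt\kappa L)\}$, and then $1/\bar\alpha_k\le4\sqrt\kappa L/\varepsilon$. Since $a_k\le8D_k/(\bar\alpha_k\varepsilon_k)$, bound (8) shows that iteration $k$ makes at most

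$$
C_m'\sqrt\kappa\;\frac L\varepsilon\,2^{k(m-1)}\,\frac R\delta
$$

evaluations, with $C_m'$ depending only on $m$. Summing over $k\le k^*$ completes the proof. □

**Remark 5.1.** The theorem controls constraint violation rather than distance from $\Omega$, and $\chi_z(x)$ is informative only when that distance is small. Under Slater's condition, the distance is $O(\varepsilon)$ on bounded sets, with a problem-dependent constant. Without any constraint qualification it still tends to zero uniformly on the lists, since by (7) they stay in one compact set and their violation vanishes.

### 5.3. A family of hard problems

The approximately stationary points of our examples lie on $K+1$ levels. Each level except the last has a hole at one of $M$ sites. Testing a site takes $T$ evaluations, and the next level is discovered only through the hole.

**Scalar functions.** Fix positive integers $K,N,T$ and a number $\Lambda\ge8T$. Define

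$$
\beta(s)=\int_{-\infty}^s(1-|w|)_+\,dw,\qquad\psi(s)=\beta(8s-3),
$$

$$
\nu(s)=\int_s^\infty\min\{1,(-w-\tfrac14)_+\}\,dw,\qquad r(s)=\int_{-\infty}^s\min\{(4w-1)_+,\,1,\,(\Lambda+1-w)_+\}\,dw.
$$

The function $\beta$ rises from 0 to 1 on $[-1,1]$. The function $\psi$ does so on $[1/4,1/2]$, with $\psi'\le8$. Both $\nu$ and $r$ vanish on $[-1/4,1/4]$, and $r'=1$ on $[1/2,\Lambda]$. Put $H=10\,r(\Lambda+1)$, so that $10\Lambda\le H\le11\Lambda$.

For $\sigma\in\mathbb R$ and $w\in\mathbb R^T$, with the convention $w_0=1$, let

$$
c(\sigma,w)=\sum_{i=1}^T\psi(\sigma-i+1)\big(1-\psi(w_{i-1})\beta(w_i)\big).
$$

This function takes values in $[0,T]$ and is nonincreasing in each $w_i$. It vanishes for $\sigma\le1/4$ and does not depend on $\sigma$ for $\sigma\ge T-1/2$. At most one summand has a nonzero $\sigma$-derivative, so $0\le\partial_\sigma c\le8$.

**Chains and keys.** The set of *sites* is $V=\{4T,8T,\dots,4NT\}^{m-1}$, and $M=|V|=N^{m-1}$. For each *layer* $l\in\{1,\dots,K\}$ and each $v\in V$, introduce a *chain* $\xi_{l,v}\in\mathbb R^T$. Together the chains form a vector $\xi\in\mathbb R^{KMT}$.

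Choose sites $v_1,\dots,v_K\in V$. The last coordinate of $\xi_{l,v_l}$ is called the $l$-th *key* and is also denoted by $t_l$. For $u\in\mathbb R^{m-1}$ and $t=(t_1,\dots,t_K)$, set

$$
C_{l,v}=\{(u,t):\ u=v,\ \ t_i\ge\Lambda\text{ for }i<l,\ \ t_i\le1\text{ for }i\ge l\},
$$

$$
\sigma_{l,v}=2T-\operatorname{dist}\big((u,t),C_{l,v}\big).
$$

A chain is *active* if $\sigma_{l,v}>0$. The convex sets $C_{l,v}$ are at least $4T$ apart, so at most one chain is active at any point. With $a$ ranging over all coordinates of $\xi$, define

$$
W(u,\xi)=-10\sum_{l=1}^Kr(t_l)+\sum_{l=1}^{K-1}\beta(t_{l+1}-2)\big(1-\beta(t_l)\big)+\sum_{l,v}c(\sigma_{l,v},\xi_{l,v})+\sum_a\nu(\xi_a). \tag{11}
$$

Then $W(0,0)=0$, $W\ge-KH$ and $\|\nabla_uW\|\le8$.

We record the signs of the other partial derivatives. The factor $\beta(t_l-2)$ contributes at most 1 to $\partial_{t_l}W$. The dependence of the distances on $t_l$ contributes at most 8 in absolute value. Both contributions vanish unless $t_l\in[1,\Lambda]$, where $r'(t_l)=1$. All remaining contributions to $\nabla_\xi W$ are nonpositive. Hence, for every coordinate $a=(l,v,i)$ and every key,

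$$
-\partial_aW\ge|\nu'(\xi_a)|+\psi(\sigma_{l,v}-i+1)\,\psi(\xi_{l,v,i-1})\,\beta'(\xi_a), \tag{12}
$$

$$
-\partial_{t_l}W\ge r'(t_l)+\beta(t_{l+1}-2)\,\beta'(t_l). \tag{13}
$$

The last term of (13) is omitted for $l=K$. Also, $\partial_aW=0$ whenever $\xi_a\ge\Lambda+1$.

**Rotation.** Let $U\in\mathbb R^{n'\times KMT}$ have orthonormal columns $U_a$. For $y\in\mathbb R^{n'}$ and $\rho\ge1$, put

$$
q(u,y)=\beta\big(5-2\|y\|/\rho\big)\,W(u,U^Ty)+\tfrac12(\|y\|-\rho)_+^2.
$$

**Lemma 5.2.** *There is an absolute constant $C_0$ such that, if $\rho$ is large enough in terms of $K,M,T,\Lambda$, then $\nabla q$ is $C_0$-Lipschitz. Moreover, each point with $\|\nabla_yq(u,y)\|\le1/16$ satisfies $\|y\|<2\rho$ and has a level $\lambda\in\{0,\dots,K\}$ such that, with $\xi=U^Ty$:*

(a) *$t_l>\Lambda$ for $l\le\lambda$, and $|t_l|<1/2$ for $l>\lambda$;*

(b) *$|q(u,y)+\lambda H|\le2T$;*

(c) *if $\lambda<K$, then $\|u-v_{\lambda+1}\|>T$.*

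*Proof.* All the gradients involved are locally Lipschitz, so for the first claim it suffices to bound Hessians almost everywhere.

The Hessian of $c$ has a bounded number of bounded entries in each row. The same holds for the first, second and fourth sums in (11). In the third sum, the terms have disjoint supports. Each varies with its distance function only where that distance exceeds $T\ge1$. There, the distance to a convex set has gradient and Hessian of norm at most 1. Thus $\nabla W$ is Lipschitz with an absolute constant.

There is a constant $\Gamma$, depending only on $K,M,T,\Lambda$, such that

$$
|W|\le\Gamma(1+\|\xi\|),\qquad\|\nabla W\|\le\Gamma,\qquad-\xi^T\nabla_\xi W\le\Gamma.
$$

The last bound holds because each $\partial_aW$ is bounded, nonpositive, and zero for $\xi_a\ge\Lambda+1$.

The cutoff factor in $q$ equals 1 for $\|y\|\le2\rho$ and 0 for $\|y\|\ge3\rho$. Its first and second derivatives are $O(1/\rho)$ and $O(1/\rho^2)$. It therefore adds only $O(\Gamma/\rho)$ to the Hessian bound. The last term of $q$ has a 1-Lipschitz gradient. This proves the first claim.

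Now let $\|\nabla_yq\|\le1/16$. For $\|y\|\ge2\rho$ we have $\|\nabla_yq\|\ge\rho-O(\Gamma)$, so large $\rho$ forces $\|y\|<2\rho$. Put $s=(\|y\|-\rho)_+$. If $s=0$, then $\nabla_yq=U\nabla_\xi W$. If $s>0$, then

$$
\nabla_yq=U\nabla_\xi W+s\,y/\|y\|,
$$

and taking the inner product with $y/\|y\|$ gives $s\le1/16+\Gamma/\rho\le1/8$. In either case,

$$
\|\nabla_\xi W\|<1/4,\qquad0\le q-W\le1/128. \tag{14}
$$

(a) By (12) and (14), $|\nu'(\xi_a)|<1/4$, so every coordinate exceeds $-1/2$. By (13), no key lies in $[1/2,\Lambda]$. If $t_{l+1}>\Lambda$ and $|t_l|<1/2$, the last term of (13) exceeds $1/2$, which is impossible. The keys exceeding $\Lambda$ thus form an initial segment. Let $\lambda$ be its length.

(b) We have $r(t_l)=H/10-r'(t_l)^2/2$ for $l\le\lambda$, and $r(t_l)=r'(t_l)^2/8$ for $l>\lambda$. Also $\nu(\xi_a)=\nu'(\xi_a)^2/2$ for all $a$. By (12)–(14), the first term of (11) is within $5/16$ of $-\lambda H$, and the fourth lies in $[0,1/32]$. The second vanishes by (a), and the third lies in $[0,T]$. Hence $|q+\lambda H|\le T+1\le2T$.

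(c) Suppose $\|u-v_{\lambda+1}\|\le T$. By (a), $\sigma_{\lambda+1,v_{\lambda+1}}\ge T$. Write $w$ for the corresponding chain. Whenever $w_{i-1}\ge1/2$, inequality (12) gives $\beta'(w_i)<1/4$. Since $w_i>-1/2$, this forces $w_i>3/4$. Starting from $w_0=1$, we obtain $t_{\lambda+1}=w_T>3/4$, contradicting (a). □

**The problems.** Let $\delta\in[\varepsilon,\infty]$, and assume

$$
0<\varepsilon\le\min\{L/(16C_0),\ R/(2^{12}m^2)\}.
$$

Put $\delta'=\min\{\delta,R/(704m)\}\ge\varepsilon$ and choose

$$
T=\Big\lfloor\frac L{16C_0\varepsilon}\Big\rfloor,\qquad N=\Big\lfloor\frac R{2^{12}m^2\varepsilon}\Big\rfloor,\qquad K=\Big\lfloor\frac R{704m\delta'}\Big\rfloor,\qquad\Lambda=\frac{4mT\delta'}\varepsilon. \tag{15}
$$

Note that either $\delta'=\delta$ or $K=1$. Fix $\rho$ as in Lemma 5.2.

Let $Bu=32m\,(u_1,\dots,u_{m-1},-\sum_iu_i)^T$. Its entries sum to zero, which gives the first two of the bounds

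$$
\max_j(Bu)_j\ge16\|u\|,\qquad\|Bu\|_\infty\le m\max_j(Bu)_j,\qquad\|Bu\|_\infty\le32m^2\|u\|_\infty. \tag{16}
$$

Take $x^0=0$, $g\equiv-1$ and

$$
F(x)=\frac{16\varepsilon}T\,G(Tx),\qquad G(u,y)=Bu+q(u,y)e. \tag{17}
$$

Then $F(0)=0$, and the gradients are Lipschitz with constant $16\varepsilon TC_0\le L$. Furthermore,

$$
\max_jG_j(u,y)\ge16\|u\|+\tfrac12(\|y\|-\rho)_+^2-KH,\qquad\frac{16\varepsilon}TKH\le704mK\delta'\le R.
$$

So the problem belongs to $\mathcal P_m(L,R)$.

**Lemma 5.3.** *Every $(\varepsilon,\delta)$-stationary front on $Z(R)$ for (17) contains a point $x=(u,y)/T$ with $\|y\|<2\rho$ and $t_K>\Lambda$.*

*Proof.* For $\bar u\in[0,4NT]^{m-1}$, let $z=(16\varepsilon/T)B\bar u$. By (15) and (16), $z-z_me\in Z(R)$. For each $\bar u$, select a point $x=(u,y)/T$ of the front with $\chi_z(x)\le\varepsilon$. In the variables $(u,y)$, this says that no step of length at most $T$ lowers the first-order model of

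$$
\max_j\big(B(u-\bar u)\big)_j+q(u,y)
$$

by more than $T/16$.

Steps in $y$ give $\|\nabla_yq\|\le1/16$. By Lemma 5.2, the point has a level $\lambda(\bar u)$.

Let $\eta=\max_j(B(u-\bar u))_j\ge16\|u-\bar u\|$. If $u\ne\bar u$, take the step $-\theta(u-\bar u)$ in $u$, with $\theta=\min\{1,T/\|u-\bar u\|\}$. Since $\|\nabla_uq\|\le8$, the model decreases by at least $\theta\eta/2$. Thus $\theta\eta\le T/8$. As $\theta<1$ would give $\theta\eta\ge16T$, we conclude that $\eta\le T/8$. By (16) and Lemma 5.2(b),

$$
\|u-\bar u\|\le T,\qquad\|G(u,y)-B\bar u+\lambda(\bar u)He\|_\infty\le2mT. \tag{18}
$$

Lemma 5.2(c) now gives

$$
\lambda(v_{l+1})\ne l\qquad\text{for }l=0,\dots,K-1. \tag{19}
$$

If $K=1$, then $\lambda(v_1)=1$ and we are done.

Otherwise $\delta'=\delta$. Suppose that $\|B(\bar u-\bar u')\|_\infty\le mT$ and $\lambda(\bar u')>\lambda(\bar u)$. By (18), the selected points $x,x'$ satisfy

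$$
F(x)-F(x')\ge\frac{16\varepsilon}T(H-5mT)e\ge\frac{80\varepsilon\Lambda}T\,e>\delta e.
$$

This violates Definition 2.2(b). Hence $\lambda(\cdot)$ is locally constant on the cube, and so it is constant. By (19), its value is $K$. □

### 5.4. Lower bound

**Theorem 5.4.** *For every $m\ge2$ there is $c_m>0$ with the following property. Let $0<\varepsilon\le c_m\min\{L,R\}$ and $\delta\in[\varepsilon,\infty]$. In every sufficiently large dimension $n$, consider any method, possibly randomized, that makes at most*

$$
c_m\,\frac L\varepsilon\left(\frac R\varepsilon\right)^{m-1}\frac R{\min\{\delta,R\}}
$$

*evaluations. There is a problem in $\mathcal P_m(L,R)$ with $\Omega=\mathbb R^n$ on which it returns an $(\varepsilon,\delta)$-stationary front on $Z(R)$ with probability less than $1/2$.*

*Proof.* By (15), it suffices to consider methods making at most $KMT/16$ evaluations on the problems (17). Draw $U$ uniformly among matrices with orthonormal columns, and draw $v_1,\dots,v_K$ uniformly from $V$, all independently. We compare the true run with a simulated one.

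*The simulation.* Initially all coordinates of $\xi$ are *hidden*. To *reveal* a coordinate $a$ is to disclose $U_a$ and whether $a$ is a key. An evaluation at $(u,y)/T$ is handled in three steps.

1. Find the active chain, if any, with all hidden coordinates set to zero.
2. Reveal the first hidden coordinate of that chain, if any.
3. Answer using (17), with the columns of the remaining hidden coordinates replaced by zero.

These operations depend only on disclosed information. A chain of layer $l$ can be active in step 1 only if $t_1,\dots,t_{l-1}$ have been revealed. So the keys are revealed in order.

Let $\mathcal E$ be the event that, at every simulated evaluation with $\|y\|\le3\rho$, we have $|U_a^Ty|<1/4$ for all $a$ hidden before that evaluation.

*The event $\mathcal E$ is likely.* Fix the seed and the sites $v_l$. Each coordinate to be revealed is chosen as a function of the columns already revealed. Conditionally on those columns, the next evaluation point is therefore fixed, and each hidden column is uniform on the unit sphere of their orthogonal complement. For $\|y\|\le3\rho$, the conditional mean of $(U_a^Ty)^2$ is at most $9\rho^2/(n'-KMT)$. Markov's inequality and a union bound give

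$$
\Pr(\mathcal E^c)\le\frac{144\rho^2(KMT)^2}{n'-KMT}\le\frac18
$$

for all large $n'$.

*On $\mathcal E$ the simulation is exact.* If $\|y\|>3\rho$, the cutoff vanishes near the evaluation point, so the answer is correct.

Otherwise, let the previously hidden coordinates range over $(-1/4,1/4)$, and keep $u$ and the other coordinates near their current values. We check that, on this region, (11) does not depend on the coordinates still hidden after step 2.

- Their terms in the first and fourth sums vanish.
- In the second sum, a term involving a hidden key has $t_{l+1}$ hidden, because keys are revealed in order. Its factor $\beta(t_{l+1}-2)$ is zero.
- For a previously hidden key $t_i$, chains of layers $l>i$ are inactive, and the distances for layers $l\le i$ do not depend on $t_i$. Thus step 1 identifies the true active chain, and all other chain terms vanish on the region.
- In the active chain, each summand involving a still hidden coordinate has its $w_{i-1}$ among the previously hidden coordinates. Hence $\psi(w_{i-1})=0$, and the summand depends only on $\sigma_{l,v}$.

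The true and simulated functions therefore agree near the evaluation point. By induction, the two runs coincide on $\mathcal E$.

*The last key is unlikely to be revealed.* Call a chain *completed* when all its coordinates have been revealed. Let $E_l$ be the event that $\xi_{l,v_l}$ is among the first $\lfloor M/8\rfloor$ chains completed in layer $l$.

Fix the seed, $U$, and all sites other than $v_l$. Until $t_l$ is revealed, the simulation agrees with the run in which no coordinate of layer $l$ is declared a key. That run does not depend on $v_l$, so $\Pr(E_l)\le1/8$.

Completing a chain takes $T$ evaluations, so at most $KM/16$ chains are completed. At least $K/2$ layers therefore have at most $M/8$ completed chains. If $t_K$ is revealed, then all keys are, and $E_l$ holds for each of these layers. By Markov's inequality, this has probability at most $(K/8)/(K/2)=1/4$.

*Conclusion.* If the method succeeds, Lemma 5.3 shows that it has evaluated a point with $\|y\|<2\rho$ and $t_K>\Lambda$. On $\mathcal E$, this requires that $t_K$ has been revealed. The success probability, averaged over the problems, is thus at most $1/8+1/4<1/2$. Some fixed problem has success probability no larger than this average. □

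**Remark 5.2.** Theorems 5.1 and 5.4 match for $\varepsilon\le\delta\le R$. They also match when nondominance is not required, since the upper bound for $\delta=R$ then applies. The optimal cost is $\Theta(LR^{m-1}\varepsilon^{-m})$ without condition (b), and $\Theta(LR^m\varepsilon^{-m-1})$ with $\delta=\varepsilon$.

**Remark 5.3.** Exact nondominance w.r.t. $F$ costs no more than $\delta=\varepsilon$. Replace $\mathcal L_k$ by $F$ and $\Phi_z$ by $\phi_z$ in Algorithm 1 and in the definition of outdated points, keeping the tests $P_k\le\varepsilon_k$. Lemma 4.1 remains valid by (6), and the proofs of Propositions 4.2 and 4.3 and of Theorem 5.1 apply unchanged. With $b=1$ we have $\delta_k=0$, and Proposition 4.3(c) gives a list that is mutually nondominated w.r.t. $F$.

## 6. Conclusions

For smooth problems with convex constraints and bounded level sets, a modification of FRONT-ALAMO has limit sets that are stationary fronts. This strengthens the guarantee of Cocchi et al. (2021) without further assumptions on the problem.

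With Lipschitz derivatives and a bounded box of reference points, the method has optimal dimension-free evaluation complexity. The matching bounds show that mutual nondominance costs a factor of order $R/\varepsilon$.

The lower bound requires high dimension, and we have not determined the optimal cost in fixed dimension. The method has not been tested numerically.
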